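\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{\mathrm d}
\newcommand{\ind}{\mathbf 1}
\newcommand{\fF}{\mathfrak F}

\title{\bf A short proof of stationarity for the Sticky Zig-Zag sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We give a short proof of the main theorem of Bierkens, Grazzi, van der Meulen and Schauer on the Sticky Zig-Zag sampler: the sampler is a Feller and strong Markov process, and it leaves invariant a prescribed measure with continuous and atomic components. The idea is to separate sticking from reflecting. Without reflections the coordinates are independent, and invariance of the reference measure reduces to translation invariance on the line. Reflections are then accounted for by differentiating one exponential along a path. No generator, core or approximating sampler is involved. The same computation also yields their ergodicity theorem, under weaker assumptions.
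\end{abstract}

\section{Introduction}

\subsection{Overview}

A posterior distribution arising from a spike-and-slab prior gives positive probability to the coordinate subspaces of $\R^d$. It is proportional to
\begin{equation}\label{eq:target}
\exp(-\Psi(x))\prod_{i=1}^d\Big(\dd x_i+\frac1{\kappa_i}\delta_0(\dd x_i)\Big)
\end{equation}
for a potential $\Psi$ and constants $\kappa_i>0$. The Sticky Zig-Zag sampler of \citet{BGMS} explores such a measure with a piecewise deterministic Markov process (PDMP). Each coordinate travels at constant speed, is reflected at a rate determined by $\nabla\Psi$, and pauses for an exponential time whenever it reaches zero. Their main result, Theorem~2.2, says that this process is Feller and strong Markov, and has a stationary measure whose position marginal is proportional to \eqref{eq:target}.

What makes the theorem awkward is the behaviour at zero, where trajectories of the flow merge and the jump rates are discontinuous. We deal with this once, in dimension one, by first considering the \emph{free process} $Y$, which sticks but never reflects. Its coordinates are independent, and each is a uniform motion on a line in which an interval of random length has been collapsed to a point. It therefore preserves the reference measure $m$ that corresponds to $\Psi=0$.

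Now let $\lambda$ be the total rate of reflections out of a state and $\lambda^*$ the total rate of reflections into it. Along a free path $\Psi$ has derivative $\lambda-\lambda^*$, so
\[
G_s=\exp\Big(-\Psi(Y_s)-\int_s^t\lambda(Y_r)\,\dd r\Big)
\qquad\text{satisfies}\qquad \frac{\dd G_s}{\dd s}=\lambda^*(Y_s)\,G_s .
\]
After integration, this says that $e^{-\Psi}m$ solves the equation obtained by splitting a trajectory at its last reflection. The law of the sampler is the smallest solution of that equation, and two ordered measures of the same finite mass are equal. This proves stationarity.

\subsection{Related literature}

The Zig-Zag sampler is developed in \citet{BFR}. For its sticky version, \citet[Appendix~A]{BGMS} split the state space into $6^d$ pieces to fit the framework of \citet{Davis}. They identify the extended generator, integrate by parts on a class of functions satisfying boundary conditions, and apply \citet[Theorem~3.37]{Liggett}. This last step needs the class to be a core, which is stated there without proof. Their Feller argument is written for bounded rates. Establishing a core takes work even without stickiness; see \citet{DGM} and \citet{Holderrieth}. Generator arguments for processes with boundaries are given by \citet{CFS} and \citet{CPWF}. They are extended by \citet{SHK}, whose invariance theorem for sticky manifolds rests on a Gauss--Green formula along the flow.

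The closest work to our treatment of sticking is \citet{CN}. They spread each atom over an interval of fixed length, which gives a sampler with deterministic pauses. For twice continuously differentiable densities they recover the original sampler as a limit, by resampling the position inside the interval at a rate tending to infinity and coupling the paths. Lemma~\ref{lem:free} borrows their picture. We apply it only to the free process, where the length can be taken exponential and no limit is needed.

For samplers without stickiness, \citet{CCLZ} and \citet{YGC} prove invariance without a core, by expanding in the number of jumps and reversing each path. We use the same classical (Dyson--Phillips) expansion but need no reversal. The induction showing that a solution of the balance equations is subinvariant is classical for countable chains; see \citet{Kelly}. Our construction of the process is the thinning of \citet{LS}.

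The ergodicity proof of \citet{BGMS} relies on the ergodic theorem of \citet{BRZ} for the ordinary Zig-Zag process. We do not use that theorem, but we take from it the idea of ruling out sets of coordinates that never reflect. That convergence from every starting point follows once every coordinate has been randomised is an idea of \citet{RR06}.

\subsection{Contributions}
\begin{itemize}
\item We prove Theorem~2.2 of \citet{BGMS} in full, with unbounded rates allowed. Beyond calculus and measure theory, the proof uses only basic properties of Poisson processes.
\item As a by-product we prove their Theorem~2.3 on ergodicity. We keep their growth condition, but need only $\Psi\in C^1$ instead of $C^3$, and no nondegenerate local minimum.
\end{itemize}

\subsection{Outline}
Section~\ref{sec:sampler} defines the sampler and states the results, and Section~\ref{sec:discussion} discusses their scope. The main theorem is proved in Appendices~\ref{app:markov}--\ref{app:invariant}. Appendix~\ref{app:ergodic} treats ergodicity and is not needed for the main theorem.

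\subsection{Notation}
Test functions are nonnegative and Borel unless stated otherwise. We write $\nu f$ or $\nu(f)$ for $\int f\,\dd\nu$. Kernels act on functions to their right and on measures to their left. For an event $A$, $\E[\xi;A]$ means $\E[\xi\ind_A]$. The total variation distance is $\|\nu-\nu'\|=\sup_A|\nu(A)-\nu'(A)|$.

\section{The Sticky Zig-Zag sampler}\label{sec:sampler}

\subsection{State space and rates}

Fix speeds $a_i>0$ and constants $\kappa_i>0$ for $i=1,\dots,d$. Let $\overline\R=(-\infty,0^-]\sqcup[0^+,\infty)$ be the disjoint union of two closed half-lines. The state space is
\[
E=\prod_{i=1}^dE_i,\qquad E_i=\overline\R\times\{-a_i,a_i\},
\]
with the product topology $\tau$. States are written $z=(x,v)$. When we evaluate $\Psi$ or measure a distance between positions, both $0^-$ and $0^+$ count as $0$.

Coordinate $i$ is \emph{inbound} if $x_i\le0^-$ and $v_i>0$, or if $x_i\ge0^+$ and $v_i<0$. Otherwise it is \emph{outbound}. It is \emph{frozen} if it is inbound and at a copy of zero, and \emph{active} if it is not frozen. Let $\fF_i$ be the set of states in which coordinate $i$ is frozen. The dynamics are built from three continuous maps.
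\begin{itemize}
\item The flow $\varphi(t,z)$ keeps the velocity fixed and each coordinate in its half-line. It changes $|x_i|$ to $(|x_i|-a_it)^+$ for inbound coordinates and to $|x_i|+a_it$ for outbound ones.
\item The \emph{thaw} $T_i\colon\fF_i\to E$ moves $x_i$ to the other copy of zero.
\item The \emph{reflection} $F_i\colon E\to E$ changes the sign of $v_i$.
\end{itemize}

Let $\Psi\in C^1(\R^d)$, and let $\rho_1,\dots,\rho_d\colon E\to[0,\infty)$ be continuous with
\begin{equation}\label{eq:rates}
\rho_i(z)-\rho_i(F_iz)=v_i\,\partial_i\Psi(x).
\end{equation}
The sampler of \citet{BGMS} has $\rho_i=(v_i\partial_i\Psi)^+$, to which a continuous excess rate $\lambda_{0,i}(x)\ge0$ may be added. Put
\[
\lambda_i=\ind_{E\setminus\fF_i}\,\rho_i,\qquad
\lambda_i^*=\ind_{E\setminus\fF_i}\,(\rho_i\circ F_i),\qquad
\lambda=\sum_i\lambda_i,\qquad\lambda^*=\sum_i\lambda_i^* .
\]

\subsection{Construction}\label{sec:construction}

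For each $i$, let $M_i$ be a Poisson process on $(0,\infty)$ of rate $\kappa_ia_i$, and let $N_i$ be a Poisson process on $(0,\infty)^2$ of unit intensity. These $2d$ processes are independent, and together we call them the \emph{noise}. The Sticky Zig-Zag process $Z_t=(X_t,V_t)$ follows $\varphi$, except for two kinds of jump:
\begin{enumerate}
\item at a point $s$ of $M_i$ with $Z_{s-}\in\fF_i$, it jumps to $T_iZ_{s-}$;
\item at a point $(s,u)$ of $N_i$ with $u<\lambda_i(Z_{s-})$, it jumps to $F_iZ_{s-}$.
\end{enumerate}
Thus coordinate $i$ thaws at rate $\kappa_ia_i\ind_{\fF_i}$ and is reflected at rate $\lambda_i$, as in Algorithm~1 of \citet{BGMS}.

Since $|X_t-X_0|\le|a|t$, for bounded sets of times and starting points there is a constant $L>0$ that bounds all the $\rho_i$ along every trajectory. Only the points of the $M_i$, and the points of the $N_i$ with $u<L$, can then cause a jump. We call these points \emph{candidates}. Almost surely they occur at distinct times, with finitely many in each bounded interval. Going through them in order defines $Z$ as a measurable function of $Z_0$ and the noise. Its paths are c\`adl\`ag and have finitely many jumps in bounded time. We write $P_tf(z)=\E_zf(Z_t)$.

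\subsection{Theoretical results}

Let $m_i$ be the measure on $E_i$ which is Lebesgue measure in $x_i$ for each of the two velocities, plus an atom of mass $1/\kappa_i$ at each of the frozen states $(0^-,a_i)$ and $(0^+,-a_i)$. Let $m=m_1\otimes\dots\otimes m_d$, and assume that $C=m(e^{-\Psi})$ is finite. Then
\begin{equation}\label{eq:mu}
\mu=C^{-1}e^{-\Psi}m
\end{equation}
is the measure in Theorem~2.2 of \citet{BGMS}. Its position marginal is proportional to \eqref{eq:target}.

\begin{theorem}\label{thm:main}
The Sticky Zig-Zag process is a strong Markov process on $(E,\tau)$. It is Feller: $P_t$ preserves $C_b(E)$ and is a strongly continuous semigroup on $C_0(E)$. The probability measure $\mu$ is stationary.
\end{theorem}
\begin{proof}
The three assertions are proved in Appendices~\ref{app:markov}, \ref{app:feller} and \ref{app:invariant}.
\end{proof}

\begin{theorem}\label{thm:ergodic}
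Suppose also that $\Psi(x)\ge c\ln|x|-c'$ for some $c>d$, some $c'\in\R$ and all $x\ne0$. Then $\|P_t(z,\cdot)-\mu\|\to0$ as $t\to\infty$ for every $z\in E$. In particular, $\mu$ is the only stationary probability measure.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:ergodic}.
\end{proof}

\begin{remark}
\citet{BGMS} call $\Psi$ differentiable. This has to be read as continuously differentiable, since otherwise the Feller property can fail. Take $d=2$, $a=(1,1)$, the rates $(v_i\partial_i\Psi)^+$ and
\[
\Psi(x)=\tfrac12|x|^2+\psi(x_1-x_2),\qquad \psi(u)=u^2\sin(1/u),\quad\psi(0)=0 .
\]
Start at $(u-\frac12,-\frac12)$ with velocity $(1,1)$. If $u=0$, no reflection occurs up to time $\frac14$. If $u=1/(2\pi n)$, then $\psi'(u)=-1$ and $\lambda_2\ge\frac12$ along the flow up to that time. As the rates are locally bounded, the probability of exactly one reflection is bounded below uniformly in $n$. Hence $P_{1/4}f$ is discontinuous for the continuous function $f=\ind_{\{v=(1,1)\}}$.
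\end{remark}

\section{Discussion}\label{sec:discussion}

The stationarity proof uses four facts. The free process preserves $m$; reflections carry $\lambda\mu$ to $\lambda^*\mu$; the derivative of $\Psi$ along free paths is $\lambda-\lambda^*$; and there is no explosion. The Dirac masses require a computation only in the first of these, which does not involve $\Psi$.

The argument does not describe the extended generator, which \citet{BGMS} identify in a separate proposition, and Theorem~\ref{thm:ergodic} gives no rate of convergence. We have not treated the sticky Bouncy Particle and Boomerang samplers. For the latter, a free coordinate returns to zero repeatedly, so Lemma~\ref{lem:free} would have to be modified.

\begin{thebibliography}{99}\small

\bibitem[Bierkens et~al.(2019a)]{BFR}
J.~Bierkens, P.~Fearnhead and G.~Roberts. The Zig-Zag process and super-efficient sampling for Bayesian analysis of big data. \emph{Ann. Statist.} 47 (2019), 1288--1320.

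\bibitem[Bierkens et~al.(2019b)]{BRZ}
J.~Bierkens, G.~O. Roberts and P.-A. Zitt. Ergodicity of the zigzag process. \emph{Ann. Appl. Probab.} 29 (2019), 2266--2301.

\bibitem[Bierkens et~al.(2023)]{BGMS}
J.~Bierkens, S.~Grazzi, F.~van der Meulen and M.~Schauer. Sticky PDMP samplers for sparse and local inference problems. \emph{Stat. Comput.} 33 (2023), article 8. arXiv:2103.08478.

\bibitem[Chen et~al.(2026)]{CCLZ}
F.~Chen, S.~Chewi, J.~Lu and M.~S. Zhang. Accelerated high-accuracy sampling from a warm start via the proximal bouncy particle sampler. arXiv:2609.06905, 2026.

\bibitem[Chevallier et~al.(2020)]{CFS}
A.~Chevallier, P.~Fearnhead and M.~Sutton. Reversible jump PDMP samplers for variable selection. arXiv:2010.11771, 2020.

\bibitem[Chevallier et~al.(2021)]{CPWF}
A.~Chevallier, S.~Power, A.~Q. Wang and P.~Fearnhead. PDMP Monte Carlo methods for piecewise-smooth densities. arXiv:2111.05859, 2021.

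\bibitem[Chin and Nishimura(2025)]{CN}
A.~Chin and A.~Nishimura. Smoothing out sticking points: sampling from discrete-continuous mixtures with dynamical Monte Carlo by mapping discrete mass into a latent universe. arXiv:2511.07340, 2025.

\bibitem[Davis(1993)]{Davis}
M.~H.~A. Davis. \emph{Markov Models and Optimization}. Chapman \& Hall, 1993.

\bibitem[Durmus et~al.(2018)]{DGM}
A.~Durmus, A.~Guillin and P.~Monmarch\'e. Piecewise deterministic Markov processes and their invariant measures. arXiv:1807.05421, 2018.

\bibitem[Holderrieth(2019)]{Holderrieth}
P.~Holderrieth. Cores for piecewise-deterministic Markov processes used in Markov chain Monte Carlo. arXiv:1910.11429, 2019.

\bibitem[Kelly(1983)]{Kelly}
F.~P. Kelly. Invariant measures and the $q$-matrix. In \emph{Probability, Statistics and Analysis}, London Math. Soc. Lecture Note Ser. 79, 143--160. Cambridge University Press, 1983.

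\bibitem[Lewis and Shedler(1979)]{LS}
P.~A.~W. Lewis and G.~S. Shedler. Simulation of nonhomogeneous Poisson processes by thinning. \emph{Naval Res. Logist. Quart.} 26 (1979), 403--413.

\bibitem[Liggett(2010)]{Liggett}
T.~M. Liggett. \emph{Continuous Time Markov Processes: An Introduction}. American Mathematical Society, 2010.

\bibitem[Roberts and Rosenthal(2004)]{RR04}
G.~O. Roberts and J.~S. Rosenthal. General state space Markov chains and MCMC algorithms. \emph{Probab. Surv.} 1 (2004), 20--71.

\bibitem[Roberts and Rosenthal(2006)]{RR06}
G.~O. Roberts and J.~S. Rosenthal. Harris recurrence of Metropolis-within-Gibbs and trans-dimensional Markov chains. \emph{Ann. Appl. Probab.} 16 (2006), 2123--2139.

\bibitem[Shiba et~al.(2026)]{SHK}
H.~Shiba, L.~Hardcastle and K.~Kamatani. Sticky manifold piecewise deterministic Monte Carlo for Bayesian model averaging. arXiv:2611.17008, 2026.

\bibitem[Yuan et~al.(2026)]{YGC}
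B.~Yuan, W.~Guo and Y.~Chen. Reflected proximal dynamics for accelerated high-accuracy log-concave sampling and beyond. arXiv:2610.16248, 2026.

\end{thebibliography}

\appendix
\section{Details of the proofs}

\subsection{Strong Markov property}\label{app:markov}

Let $\sigma$ be a finite stopping time of the right-continuous filtration of the noise, to which $Z$ is adapted. By construction, $(Z_{\sigma+t})_{t\ge0}$ is the process built from the starting point $Z_\sigma$ and the noise shifted by $\sigma$. By the strong Markov property of Poisson processes, the shifted noise is a copy of the original, independent of the past up to $\sigma$. Hence $Z$ is strong Markov. \qed

\subsection{Feller property}\label{app:feller}

Fix $t$ and $z_0$. We show that, with the noise held fixed, $Z_t$ is almost surely continuous at $z_0$ as a function of the starting point $z$. Bounded convergence then gives $P_tC_b(E)\subset C_b(E)$.

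Choose one bound $L$ that is valid up to time $t$ for all $z$ near $z_0$. The candidates form a homogeneous Poisson process, with independent exponential gaps $\Delta_k$ and independent labels. A label is either an index $i$, for a point of $M_i$, or a pair $(i,u)$ with $u$ uniform on $(0,L)$, for a point of $N_i$. Let $H_k\colon E\to E$ be the map that flows for time $\Delta_k$ and then applies the jump rule of the $k$th candidate. Then
\[
Z_t=\varphi\big(t-\Delta_1-\dots-\Delta_n,\;H_n\circ\dots\circ H_1(z)\big),
\]
where the number $n$ of candidates up to time $t$ does not depend on $z$.

Fix a state $w=(x,v)$. Almost surely $a_j\Delta_k\ne|x_j|$ for all $j$, and then the set of frozen coordinates of $\varphi(\Delta_k,\cdot)$ is constant near $w$. If the label is $(i,u)$, then almost surely also $u\ne\rho_i(\varphi(\Delta_k,w))$. So the decision whether to jump is constant near $w$, and $H_k$ is almost surely continuous at $w$. Since $H_k$ is independent of $H_{k-1}\circ\dots\circ H_1(z_0)$, it is almost surely continuous at that point too. This holds for all $k$, which proves the claim.

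Finally, $|X_t-X_0|\le|a|t$ shows that $P_tf$ vanishes at infinity if $f$ does. If $f$ is continuous with compact support, then $P_tf\to f$ uniformly as $t\downarrow0$, because $\varphi$ is jointly continuous and a candidate occurs by time $t$ with probability $O(t)$. By density the same holds on $C_0(E)$. \qed

\subsection{Invariant measure}\label{app:invariant}

Let $Y$ be the free process, built as in Section~\ref{sec:construction} from the $M_i$ alone, with no reflections. It is a Markov process with independent coordinates. Define
\[
Q_tf(z)=\E_zf(Y_t),\qquad
S_tf(z)=\E_z\Big[f(Y_t)\,e^{-\int_0^t\lambda(Y_s)\,\dd s}\Big],\qquad
Jf=\sum_i\lambda_i\,(f\circ F_i).
\]

\begin{lemma}\label{lem:free}
Each $m_i$ is invariant for the $i$th coordinate of $Y$. Consequently $mQ_t=m$.
\end{lemma}
\begin{proof}
Consider one coordinate and drop its index. Its velocity is constant, and by symmetry we may take it to be $a>0$. Let $\ell$ be exponential with rate $\kappa$, and define $g\colon\R\to\overline\R$ by
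\[
g(y)=\begin{cases}y,&y<0,\\ 0^-,&0\le y<\ell,\\ y-\ell\in[0^+,\infty),&y\ge\ell .\end{cases}
\]
For $y<0$, the path $t\mapsto g(y+at)$ is the free process started at $y$. For $y=\ell+x$ with $x\ge0$, it is the free process started at $x$. For fixed $y\ge0$, conditionally on $\ell>y$, it is the free process started at $0^-$, because $(\ell-y)/a$ is then exponential with rate $\kappa a$. Since $\int_0^\infty\PP(\ell>y)\,\dd y=1/\kappa$, the three cases add up to
\[
\E\int_\R f(g(y+at))\,\dd y=\int_\R Q_tf(x)\,\dd x+\frac1\kappa\,Q_tf(0^-).
\]
The left side does not depend on $t$, so neither does the right side.
\end{proof}

Next let $P^n_tf(z)=\E_z[f(Z_t);\text{ fewer than $n$ reflections in }(0,t]]$. Then $P_t^0=0$, and $P^n_tf\uparrow P_tf$ because $Z$ does not explode.

\begin{lemma}\label{lem:last}
For all $n\ge0$, $\;P^{n+1}_tf=S_tf+\int_0^tP^n_sJS_{t-s}f\,\dd s$.
\end{lemma}
\begin{proof}
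Until its first reflection, $Z$ coincides with $Y$. Given $Y$, the probability that no $N_i$ has a point $(s,u)$ with $s\le t$ and $u<\lambda_i(Y_{s-})$ is $\exp(-\int_0^t\lambda(Y_s)\,\dd s)$. Thus $P^1_t=S_t$. Let $\sigma_1<\sigma_2<\cdots$ be the reflection times. Splitting according to the last reflection up to time $t$ and using the strong Markov property,
\[
P_t^{n+1}f(z)=S_tf(z)+\E_z\sum_{k\le n:\ \sigma_k\le t}S_{t-\sigma_k}f(Z_{\sigma_k}).
\]
The sum equals $\sum_i\int h_i\,\dd N_i$ for the predictable integrands
\[
h_i(s,u)=\ind_{\{s\le t\}}\,\ind_{\{\text{fewer than $n$ reflections in }(0,s)\}}\,\ind_{\{u<\lambda_i(Z_{s-})\}}\,S_{t-s}f(F_iZ_{s-}).
\]
The compensation formula $\E\int h_i\,\dd N_i=\E\iint h_i\,\dd s\,\dd u$ gives the result.
\end{proof}

\begin{lemma}\label{lem:balance}
We have $\mu(Jf)=\mu(\lambda^*f)$ and, at every point of $E$,
\begin{equation}\label{eq:ftc}
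Q_t(e^{-\Psi}f)=e^{-\Psi}S_tf+\int_0^tQ_s\big(e^{-\Psi}\lambda^*S_{t-s}f\big)\,\dd s .
\end{equation}
\end{lemma}
\begin{proof}
Both $\lambda_i$ and $\lambda_i^*$ vanish on $\fF_i$. Off $\fF_i$, the $i$th factor of $m$ is Lebesgue measure for each velocity, so the substitution $z\mapsto F_iz$ gives $\mu(\lambda_i\,(f\circ F_i))=\mu(\lambda_i^*f)$. Sum over $i$ to get the first identity.

The position of $Y$ is continuous and piecewise linear in $\R^d$. By \eqref{eq:rates}, for all but finitely many $s\le t$,
\[
\frac{\dd}{\dd s}\Psi(Y_s)=\sum_{i\text{ active}}v_i\,\partial_i\Psi(Y_s)=\lambda(Y_s)-\lambda^*(Y_s).
\]
Hence $G_s=\exp(-\Psi(Y_s)-\int_s^t\lambda(Y_r)\,\dd r)$ satisfies $G_t=G_0+\int_0^t\lambda^*(Y_s)G_s\,\dd s$. Multiply by $f(Y_t)$, take expectations, and use the Markov property of $Y$ at time $s$. This gives \eqref{eq:ftc}.
\end{proof}

\begin{proof}[Proof of stationarity]
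Integrate \eqref{eq:ftc} against $C^{-1}m$. By Lemma~\ref{lem:free} and the first identity of Lemma~\ref{lem:balance},
\[
\mu f=\mu S_tf+\int_0^t\mu JS_{t-s}f\,\dd s .
\]
Compare this with Lemma~\ref{lem:last}: if $\mu P^n_s\le\mu$ for all $s$, then $\mu P_t^{n+1}\le\mu$ for all $t$. Starting from $P^0=0$ and letting $n\to\infty$, we obtain $\mu P_t\le\mu$. Both sides are probability measures, so $\mu P_t=\mu$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{Ergodicity}\label{app:ergodic}

Assume the growth condition of Theorem~\ref{thm:ergodic}, so that $e^{-\Psi(x)}$ is at most a constant times $(1+|x|)^{-c}$. We use one result from the literature \citep[Theorem~4]{RR04}: if a Markov chain on a space with countably generated $\sigma$-algebra is $\phi$-irreducible and aperiodic, with stationary probability $\pi$, then its $n$-step law converges to $\pi$ in total variation from $\pi$-almost every starting point. The first lemma below verifies its hypotheses, and the other two remove the exceptional set.

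Let $o$ be the state in which each coordinate $i$ is frozen at $(0^-,a_i)$.

\begin{lemma}\label{lem:atom}
For every $z$, we have $P_t(z,\{o\})>0$ for all sufficiently large $t$.
\end{lemma}
\begin{proof}
If some active coordinate is inbound, then with positive probability no jump occurs until it freezes. If there are active coordinates and all are outbound, then
\[
\int_0^t\lambda(\varphi(s,z))\,\dd s\ge\Psi(\varphi(t,z))-\Psi(z)\longrightarrow\infty .
\]
So with positive probability the first jump is a reflection, which puts us in the first case. Repeating this, the process reaches with positive probability a state in which all coordinates are frozen.

From such a state, any given coordinate can be the first to thaw. By the same argument it can then be reflected and freeze again, with the opposite velocity, while the others stay frozen. Hence for some $t_0$ the process reaches $o$ by time $t_0$ with positive probability. It stays there for an exponential time, so $P_t(z,\{o\})>0$ for $t\ge t_0$.
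\end{proof}

For $K\subset\{1,\dots,d\}$, write $Z^K_t$ for the coordinates of $Z_t$ in $K$, and $m_K=\bigotimes_{k\in K}m_k$. Let $R_{K,t}$ be the event that every coordinate in $K$ is reflected during $(0,t]$, and $A_{K,t}$ the event that none is.

\begin{lemma}\label{lem:ac}
For all $z$, $t$ and $K$, the measure $\PP_z(\{Z_t^K\in\cdot\,\}\cap R_{K,t})$ is absolutely continuous with respect to $m_K$.
\end{lemma}
\begin{proof}
Work on the event that each $k\in K$ jumps exactly $n_k\ge1$ times in $(0,t]$. These jump times are selected from the candidate times of the respective coordinates, which form independent Poisson processes. There are only countably many possible selections, so the vector of all these jump times has a Lebesgue density.

The path of coordinate $k$ is determined by its starting point and its own jump times, since a jump is a thaw if the coordinate is frozen and a reflection otherwise. Fix all its jump times except the last one, $s$, and let $v_k$ be its velocity just before $s$. At time $t$ there are three possibilities. The coordinate is frozen, and so at an atom of $m_k$; or it is at $v_k(t-s)$, after a thaw; or it is at $b+v_k(2s-t)$, after a reflection, with $b$ not depending on $s$. The image of Lebesgue measure in $s$ is therefore absolutely continuous with respect to $m_k$. Take the product over $k\in K$ and integrate over the earlier jump times.
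\end{proof}

\begin{lemma}\label{lem:reflect}
From every starting point, every coordinate is almost surely reflected.
\end{lemma}
\begin{proof}
For nonempty $I\subset\{1,\dots,d\}$, let $q_I(z)=\PP_z(\bigcap_tA_{I,t})$. We prove $q_I\equiv0$ by downward induction on $|I|$. Let $K$ be the complement of $I$. A coordinate that is never reflected is almost surely outbound from some time on. By the Markov property at integer times, it suffices to treat states $z$ whose coordinates in $I$ are all outbound.

Let $w_s$ be the $I$-part of $\varphi(s,z)$, and put $\nu_s=e^{-\Psi}(\delta_{w_s}\otimes m_K)$. Lemma~\ref{lem:free} gives $(\delta_{w_0}\otimes m_K)Q_s=\delta_{w_s}\otimes m_K$. Let $J_Kf=\sum_{k\in K}\lambda_k\,(f\circ F_k)$. The substitution in the proof of Lemma~\ref{lem:balance} gives $\nu_s(J_Kf)\le\nu_s(\lambda^*f)$. Integrating \eqref{eq:ftc} against $\delta_{w_0}\otimes m_K$ therefore yields
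\[
\nu_tf\ge\nu_0S_tf+\int_0^t\nu_sJ_KS_{t-s}f\,\dd s .
\]
If the expectation defining $P^n_t$ is restricted to $A_{I,t}$, then Lemma~\ref{lem:last} holds, by the same proof, with $J_K$ in place of $J$. The induction on $n$ used for stationarity now gives
\[
\int\E_{z'}[f(Z_t);A_{I,t}]\,\nu_0(\dd z')\le\nu_tf .
\]
Taking $f=1$, we get $\nu_0(q_I)\le\nu_t(E)$. This tends to $0$ by the growth condition and dominated convergence, since the position of $w_t$ tends to infinity. The same argument applies starting from any $w_s$, so for each $s$ we have $q_I(w_s,\cdot)=0$ $m_K$-almost everywhere.

By the Markov property and Lemma~\ref{lem:ac},
\[
q_I(z)=\E_z\big[q_I(w_s,Z_s^K);A_{I,s}\big]\le\PP_z(A_{I,s}\setminus R_{K,s})\le\sum_{k\in K}\PP_z(A_{I\cup\{k\},s}).
\]
As $s\to\infty$, the right side tends to $\sum_{k\in K}q_{I\cup\{k\}}(z)$. This sum is empty if $|I|=d$, and otherwise vanishes by the induction hypothesis.
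\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ergodic}]
Let $D_s(z)=\|P_s(z,\cdot)-\mu\|$, which is nonincreasing in $s$ by stationarity. By Lemma~\ref{lem:atom}, the chain with kernel $P_1$ is $\delta_o$-irreducible and aperiodic. So $D_s\to0$ outside a set $B$ with $\mu(B)=0$, and hence $m(B)=0$. For any $z$ and $t$ we have $D_{t+s}(z)\le\E_zD_s(Z_t)$. By bounded convergence and Lemma~\ref{lem:ac},
\[
\lim_{s\to\infty}D_s(z)\le\PP_z(Z_t\in B)\le1-\PP_z(R_{\{1,\dots,d\},t}).
\]
The right side tends to $0$ as $t\to\infty$ by Lemma~\ref{lem:reflect}. Finally, any stationary probability $\nu$ satisfies $\|\nu-\mu\|\le\nu(D_s)\to0$, so $\nu=\mu$.
\end{proof}

\end{document}
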